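# UNCAPACITATED MULTI COMMODITY NETWORK DESIGN: SEMIDEFINITE DESCRIPTIONS OF THE CONVEX HULL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the worst case size of an exact formulation grows with the number $K$ of commodities in undirected uncapacitated network design, with nonnegative fixed charges and no flow costs. Semidefinite formulations of size $O(\beta^K m^c)$ for all graphs with $m$ arcs exist, for some constant $c$, if and only if $\beta>4$. For $\beta=4+\varepsilon$ the best exponent $c$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, and $c=1$ is possible if and only if $\beta\ge 9$. For the Steiner tree problem the two thresholds are 2 and 3. Linear programs derived from dynamic programming attain all these bounds. The lower bounds are unconditional. They use graphs with exponentially many arcs, although $2^{\delta K}$ arcs suffice for the threshold 4, for any $\delta>0$.

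Key words and phrases: convex hull, network design, Steiner forest, semidefinite extension complexity

## 1 Introduction

This paper asks how large an exact formulation of the uncapacitated network design problem must be. An instance consists of a connected undirected graph $G=(N,A)$, with $n$ nodes and $m$ arcs, and two distinct nodes $O_k,D_k$ for each commodity $k=1,\dots,K$. Opening arc $e$ costs $w_e\ge0$, and flow is free. Call $y\in\{0,1\}^A$ *feasible* if its open arcs connect $O_k$ to $D_k$ for every $k$. This gives the following problem, also known as Steiner forest.

**Problem UMC**

$$\text{Min }\{w\cdot y:\ y\in P\},\qquad P=\operatorname{conv}\{y\text{ feasible}\}+\mathbb R^A_+ .$$

A *semidefinite formulation of size $s$* expresses a polyhedron as an affine image of an affine section of the cone of real positive semidefinite $s\times s$ matrices. A linear program with equations and $s$ nonnegative variables is the diagonal case. A formulation of $P$ may depend on the graph and the commodities in any way, but not on $w$. Omitting the term $\mathbb R^A_+$ changes the least size by at most $m$.

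Sastry (1997) gave a formulation with $O(m)$ variables for two commodities, and suggested that labels indexed by subsets might handle more. Recursions over subsets of terminals are due to Dreyfus and Wagner (1971) and Erickson, Monma and Veinott (1987). They grow by a factor of 3 per terminal, which Fuchs et al. (2007) reduced to $2+\varepsilon$. Martin, Rardin and Campbell (1990) showed how to turn such recursions into linear programs. With $2K$ terminals, the resulting bases are 9 and $4+\varepsilon$. Whether subset recursions can be beaten is also the question behind the Set Cover Conjecture of Cygan et al. (2016).

Fiorini et al. (2015) and Rothvoss (2017) proved exponential lower bounds for linear formulations of other problems. Lee, Raghavendra and Steurer (2015) proved superpolynomial bounds for semidefinite formulations. Exponential semidefinite bounds have recently been given by OpenAI (2026) for matching, by Kothari and Lin (2026) for constraint satisfaction, and in arXiv:2612.35578. To our knowledge, none of these results identifies the base for a network design problem. The base is delicate for semidefinite programs: Lee, Wei and de Wolf (2017) factor the inner product matrix of order $2^k$ with semidefinite matrices of order only $O(2^{k/2})$.

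We prove that the bases given by dynamic programming are optimal among all semidefinite formulations. Size $O(\beta^Km^c)$ is possible for all instances and some $c$ exactly when $\beta>4$, and size $O(\beta^Km)$ exactly when $\beta\ge9$. We also find the order of growth of $c$ as $\beta$ approaches 4.

Section 2 gives the upper bounds, which adapt the known recursions. Section 3 constructs a nonnegative function that is not a sum of squares of a certain kind. Section 4 uses it to prove a general lower bound for polytopes of partitions. Section 5 applies that bound to UMC, and Section 6 treats Steiner trees and capacities. Logarithms are to base 2 unless indicated, $h$ is the binary entropy function, and $[q]=\{1,\dots,q\}$.

## 2 Linear Formulations

Let $T$ be the set of origins and destinations, which we call *terminals*. For a set $Q$ of commodities, let $T(Q)$ be its terminals. Consider the following inequalities in unknowns $\pi(Y)$, for nonempty node sets $Y$, and $\nu(Q)$.

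$$\pi(\{v\})\le0\ \ (v\in N),\qquad \pi(\{u,v\})\le w_{uv}\ \ ((u,v)\in A)\tag{1}$$

$$\pi(Y'')\le\pi(Y)+\pi(Y')\qquad (Y\cap Y'\ne\emptyset,\ Y''\subseteq Y\cup Y')\tag{2}$$

$$\nu(\emptyset)\le0,\qquad \nu(Q)\le\nu(Q\setminus Q')+\pi(T(Q'))\qquad(\emptyset\ne Q'\subseteq Q)\tag{3}$$

A list of inequalities of type (2) is *sufficient* if, together with (1), it implies $\pi(X)\le w(F)$ whenever a tree $F$ contains a nonempty set $X\subseteq T$.

**Lemma 1** *A sufficient list of $s$ inequalities gives a linear formulation of $P$ of size $O(s+m+3^K)$.*

**Proof**

Maximise $\nu([K])$ subject to (1), (3) and the list. The true optimal tree and forest costs are feasible values of the unknowns. Conversely, sufficiency and (3) bound $\nu([K])$ by the cost of any feasible forest. So the maximum is the optimal value of UMC.

The feasible region of the dual does not depend on $w$. Let $y_e$ be the multiplier of the inequality (1) for arc $e$, plus a nonnegative slack. The resulting polyhedron of vectors $y$ is closed upwards and has the same minimum as $P$ for every $w\ge0$. Hence it equals $P$. □

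**Theorem 1** *$P$ has a linear formulation of size $O(9^Km)$. For $0<\varepsilon\le1/2$ it also has one of size $(4+\varepsilon)^K(m+1)^{O(\log(1/\varepsilon))}$.*

**Proof**

For disjoint $X,X'\subseteq T$, nodes $v$ and arcs $(u,v)$, list

$$\pi(X\cup X'\cup\{v\})\le\pi(X\cup\{v\})+\pi(X'\cup\{v\}),$$
$$\pi(X\cup\{v\})\le\pi(X\cup\{u\})+\pi(\{u,v\}).$$

These imply $\pi(X\cup\{v\})\le w(F)$ for every tree $F$ containing $X\cup\{v\}$, by induction on $F$. If $v$ has degree at least two, split $F$ at $v$. If $v$ is a leaf, remove it from $F$ and from $X$. The list has $O(3^{|T|}m)$ members, which proves the first statement.

For the second, take an integer $d\ge2$ and put $\delta=(2/3)^d$. List all inequalities (2) in which:

- $Y$ is a set of terminals together with at most $d+2$ further nodes;
- $Y'$ is a set of at most $\delta|T|$ terminals together with at most $d+2$ further nodes;
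- $Y''$ is $Y\cup Y'$ with at most one node removed.

There are $2^{(1+h(\delta))|T|}(n+1)^{O(d)}$ of them, and $4^{1+h(\delta)}\le4+\varepsilon$ for some $d=O(\log(1/\varepsilon))$.

We prove the following for $i=d,d-1,\dots,0$. Let $F$ be a tree, $X$ a set of at most $(2/3)^i|T|$ terminals of $F$, and $S$ a set of at most $i+1$ nodes. If $Y\subseteq T\cup S$ meets $S\cap F$, then

$$\pi(Y\cup X\cup(S\cap F))\le\pi(Y)+w(F).$$

For $i=d$, put $Y'=X\cup(S\cap F)$. The first induction, applied to subsets of $Y'$, uses only listed inequalities and gives $\pi(Y')\le w(F)$. Now apply (2).

For $i<d$, choose a node $v$ such that each component of $F-v$ contains at most half of $X$. Grouping the components splits $F$ at $v$ into two subtrees, each containing at most $2|X|/3$ nodes of $X\setminus\{v\}$. Apply case $i+1$, with $S\cup\{v\}$, first to a subtree meeting $Y\cap S$ and then to the other. If necessary, remove $v$ by (2) with $Y'=\{v\}$.

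Taking $i=0$ and $Y=S=\{x\}$ for some $x\in X$ shows that the list is sufficient. □

## 3 Sums of Squares

This section and the next do not involve the graph, and they reuse some letters. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\preceq$ the semidefinite order and $\mathrm{Id}$ the identity.

Consider functions of a point $r=(r_1,\dots,r_L)\in\Sigma_1\times\dots\times\Sigma_L$. A function is *pairwise* if it is a sum of functions of two variables each. Let $\mathcal V$ be the space of sums of functions of at most $L-1$ variables each. A *cube* is a product of $L$ two-element sets. Every function in $\mathcal V$ has alternating sum zero over the corners of every cube.

**Lemma 2** *For every $L\ge2$ there are finite sets $\Sigma_1,\dots,\Sigma_L$ and a nonnegative pairwise function $f$ that is not a sum of squares of functions in $\mathcal V$.*

**Proof**

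We first allow infinite sets and infinite costs. A *system* consists of disjoint sets $\Sigma_l$ of labels and a cost $c(\alpha,\beta)\in\mathbb R\cup\{+\infty\}$ for every two labels of different variables. The *value* $f(r)=\sum_{l<l'}c(r_l,r_{l'})$ of every point must be nonnegative. A point is *finite* if its value is finite. A function $g$ on the finite points is *tame* if $|g|\le\sqrt f$ and its alternating sum vanishes on every cube of finite points.

We claim that for each $L\ge2$, some system has a point $r^*$ of value 1 at which all tame functions vanish. For $L=2$, take one cube, with value 1 at one corner and 0 at the other three. For $L\ge3$ we build the system in three stages. Every cost that is not specified is $+\infty$.

*Stage 1.* The labels of each variable are a copy of the nonnegative integers, and $c(r_l,r_{l'})=(r_l+r_{l'})/(L-1)$. Call these points *basic*. Their value is their coordinate sum.

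*Stage 2.* For every two basic points $r,r'$ of equal value $y$ that differ in exactly two variables $l<l'$, add a new label to $\Sigma_{l'}$. Give it cost 0 with the $L-2$ labels common to $r$ and $r'$. Choose its costs with $r_l$ and $r'_l$ so that the two finite points containing it both have value $y$.

Now $r$ and $r'$ are joined by three steps, each changing one variable and preserving the value. By moving single units between coordinates, any two basic points of equal value are joined by such steps.

*Stage 3.* Consider every pair of points $(p,\alpha),(p,\beta)$ from Stages 1 and 2 that have the same finite value $y>0$ and differ in one variable. Here $p$ lists the other $L-1$ labels. Take a copy of the system for $L-1$ variables, with value function $f'$. Identify its distinguished point with $p$, and let its other labels be new.

Multiply the costs of the copy by $y$. Then add to them a constant for each pair of variables, so that the costs within $p$ agree with the existing ones. Give each new label of variable $l$ the same costs with $\alpha$ and with $\beta$ that $p_l$ has.

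For a point $p'$ of the copy, $f(p',\alpha)$ equals $yf'(p')$ plus a constant. Taking $p'=p$ shows that the constant is zero. The same holds for $\beta$, so

$$f(p',\alpha)=f(p',\beta)=yf'(p').$$

Every finite point containing a new label has one of these two forms. Hence all values remain nonnegative.

Let $g$ be tame. In each copy, $(g(p',\alpha)-g(p',\beta))/(2\sqrt y)$ is tame for $f'$. Therefore $g(p,\alpha)=g(p,\beta)$. By Stage 2, on basic points $g$ is a function $g_0(y)$ of the value alone.

The cubes $\{y,y+1\}\times\{0,1\}^{L-1}$ show that the $L$th difference of $g_0$ vanishes, so $g_0$ is a polynomial. Since $|g_0(y)|\le\sqrt y$ for all integers $y\ge0$, it is zero. This proves the claim with $r^*=(1,0,\dots,0)$.

The functions with $|g|\le\sqrt f$ form a compact product space. Hence finitely many cube equations already exclude $g(r^*)=1$. Keep only the labels of those cubes and of $r^*$. Replace $+\infty$ by a finite number large enough to keep $f$ nonnegative.

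Suppose $f=\sum_jg_j^2$ with $g_j\in\mathcal V$. Then $g=\sum_jg_j(r^*)g_j$ satisfies every cube equation and has $g(r^*)=1$. It also has $|g|\le\sqrt f$ by Cauchy–Schwarz. This is a contradiction. □

The sums of squares from $\mathcal V$ form a closed convex cone. Separating $f$ from it gives the following.

**Corollary 1** *There is a function $\Delta$ with $|\Delta|\le1$ such that, for a uniformly random point, $\mathbb E[\Delta f]<0$ and $\mathbb E[\Delta g^2]\ge0$ for all $g\in\mathcal V$.*

The next lemma carries this positivity over to matrices. Combining random colours with a matrix polynomial of low degree is an idea of Lee, Raghavendra and Steurer (2015). We need a version that assumes a bound on operator norms.

Let $\mathbb F$ be a finite set. Choose colours $\phi_l(a)\in\Sigma_l$, for $l\in[L]$ and $a\in\mathbb F$, independently and uniformly. For $x\in\mathbb F^L$ write $\phi(x)=(\phi_1(x_1),\dots,\phi_L(x_L))$.

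**Lemma 3** *Let $\rho_x\succeq0$, $x\in\mathbb F^L$, have order at most $s$, with $\sum_x\rho_x\preceq\mathrm{Id}$ and $\|\rho_x\|\le\mu$. Let $0<\eta<1$, and let $\ell$ be a positive integer with $\mu\ell^L\le\eta^2/16$. Then $\Phi=\sum_x\Delta(\phi(x))\rho_x$ satisfies $\Phi\succeq-\eta\,\mathrm{Id}$ except with probability at most*

$$\frac{4s}{\eta}\left(\frac{1+\eta/2}{1+\eta}\right)^{2\ell}.$$

**Proof**

Put $Y=(\mathrm{Id}-\Phi)^\ell$. Write $Y=\sum_SY_S$ for its orthogonal decomposition over sets $S\subseteq[L]\times\mathbb F$ (Efron and Stein (1981)). Thus $Y_S$ depends only on the colours indexed by $S$ and has mean zero in each of them. Expanding the power shows that $Y_S=0$ unless $S$ has at most $\ell$ elements for each $l$.

Let $S_x=\{(l,x_l):l\in[L]\}$, and put

$$a_x=\rho_x^{1/2}Y,\qquad b_x=\rho_x^{1/2}\sum_{S\supseteq S_x}Y_S .$$

Fix the colours outside $S_x$. Each entry of $a_x-b_x$ is then a function of $\phi(x)$ belonging to $\mathcal V$. Hence $\mathbb E[\Delta(\phi(x))\|a_x-b_x\|_F^2]\ge0$.

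We have $\|a_x\|_F^2-\|a_x-b_x\|_F^2=\langle b_x,2a_x-b_x\rangle$, and orthogonality gives $\mathbb E\|2a_x-b_x\|_F^2\le4\,\mathbb E\|a_x\|_F^2$. Each $S$ with $Y_S\ne0$ contains at most $\ell^L$ sets $S_x$, so

$$\sum_x\mathbb E\|b_x\|_F^2\le\mu\ell^L\,\mathbb E\|Y\|_F^2,\qquad\sum_x\mathbb E\|a_x\|_F^2\le\mathbb E\|Y\|_F^2 .$$

By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(Y\Phi Y)=\sum_x\mathbb E[\Delta(\phi(x))\|a_x\|_F^2]\ge-2\sqrt{\mu\ell^L}\;\mathbb E\|Y\|_F^2\ge-\frac\eta2\,\mathbb E\operatorname{tr}Y^2 .$$

Therefore the sum of $(\lambda+\eta/2)(1-\lambda)^{2\ell}$ over the eigenvalues $\lambda\in[-1,1]$ of $\Phi$ has nonnegative mean. Every term is at most $2(1+\eta/2)^{2\ell}$. A term with $\lambda<-\eta$ is at most $-(\eta/2)(1+\eta)^{2\ell}$. The bound follows. □

## 4 The Partition Problem

Let $E$ be a set of $k$ elements and $\Omega$ a nonempty set of maps $M:E\to[q]$. We view $M$ as a partition into *blocks* $S_i=M^{-1}(i)$. Its incidence vector has a coordinate for each pair $(i,S)$, equal to 1 if $S_i=S$ and 0 otherwise. Let $P(\Omega)$ be the convex hull of these vectors.

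Fix $L\ge2$ pairwise intersecting sets $I_1,\dots,I_L\subseteq[q]$, each with at least two elements. They play a role like that of the brambles of Seymour and Thomas (1993). A partition $\mathcal Q$ of $[q]$ is *splitting* if no $I_l$ lies inside one part. Let $M^{\mathcal Q}$ be the map sending $e$ to the part containing $M(e)$.

Fix $\gamma>0$. We assume that for a uniformly random $M\in\Omega$ and some $R>0$:

(i) if $\mathcal Q$ has at least two parts, each value of $M^{\mathcal Q}$ has probability at most $2^{-\gamma k}$;

(ii) if $\mathcal Q$ is splitting, each value of $M^{\mathcal Q}$ has probability at most $1/R$.

Our aim is the lower bound $2^{-\gamma k}R$ for large $k$. Constants may depend on $q$, the sets $I_l$ and $\gamma$, and on nothing else. **Suppose throughout this section that $P(\Omega)$ has a formulation of size $s<2^{-\gamma k}R$.** The partition into singletons is splitting, so $s\le R\le q^k$.

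We use the factorisation theorem of Gouveia, Parrilo and Thomas (2013) and Fiorini et al. (2015). If a polytope of positive dimension has a semidefinite formulation of size $s$, its vertices $v$ can be assigned matrices $\sigma_v\succeq0$ of order $s$ with the following property. Every affine function that is nonnegative on the polytope has the form $v\mapsto\operatorname{tr}(\Pi\sigma_v)$ on the vertices, for some $\Pi\succeq0$.

Take such matrices $\sigma_M$. Restricting to the range of their mean and changing basis, we may assume that $\mathbb E\sigma_M=\mathrm{Id}$ and that their order is at most $s$.

For a splitting $\mathcal Q$, call a value $a$ *heavy* if $\mathbb E[\mathbf 1(M^{\mathcal Q}=a)\sigma_M]$ has trace above $2^{-\gamma k/2}$. There are at most $s2^{\gamma k/2}$ heavy values. By (ii) their total probability is at most $2^{-\gamma k/2}$. Let $\Omega'$ consist of the maps with no heavy value for any splitting $\mathcal Q$. Then $|\Omega'|=(1-o(1))|\Omega|$, and

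$$\big\|\mathbb E[\mathbf 1(M\in\Omega',\,M^{\mathcal Q}=a)\,\sigma_M]\big\|\le2^{-\gamma k/2}\quad\text{for all splitting }\mathcal Q\text{ and all }a.\tag{4}$$

We next map the blocks linearly into a finite group, as in the group relaxations of Gomory (1969). The purpose is to let the blocks in each $I_l$ share a variable $x_l$.

A *slot* is a pair $(l,\{i,i'\})$ with $i,i'$ distinct members of $I_l$. Let $u$ be the number of slots, and put

$$d=\lceil4(1+\log q)/\gamma\rceil,\quad t=dqu+1,\quad\tau=k^{-L-1},\quad\theta=(\tau/2)^{2^d},\quad C=4^L\theta^{-2}.$$

Let $\mathbb F$ be the smallest vector space over the field of order $2^t$ whose number $W$ of one-dimensional subspaces is at least $C/\tau$. Call these subspaces *lines*. We now regard $\mathbb F$ as a vector space over the field of order 2. Each line has dimension $t$, and distinct lines meet only in 0.

Let $\Gamma=\mathbb F^u$, with coordinates indexed by slots. For a line $B$ define

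$$Z=\Big\{z\in\Gamma^q:\sum_iz_i=0\Big\},\qquad Z_B=Z\cap(B^u)^q .$$

Then $|\mathbb F|\to\infty$, $|Z|=k^{O(1)}$, and $|Z_B|$ is a constant.

For $x\in\mathbb F^L$, let $\zeta_i(x)\in\Gamma$ have entry $x_l$ in each slot $(l,\{i,i'\})$, and entry 0 in slots not involving $i$. The map $\zeta=(\zeta_1,\dots,\zeta_q)$ is linear and injective from $\mathbb F^L$ to $Z$. It has two further properties.

(Z1) $\zeta_i(x)$ determines $x_l$ whenever $i\in I_l$.

(Z2) If $z\in Z$ and each $z_i$ lies in the range of $\zeta_i$, then $z=\zeta(x)$ for some $x$. Indeed, the equation $\sum z_i=0$ in slot $(l,\{i,i'\})$ says that $z_i$ and $z_{i'}$ determine the same $x_l$.

Choose $U\in\Gamma^E$ uniformly at random. Define $z(U,M)\in Z$ by

$$z_1=\sum_{e\notin S_1}U_e,\qquad z_i=\sum_{e\in S_i}U_e\quad(i\ge2).$$

For fixed $U$, the component $z_i$ depends only on $S_i$. The characters of $Z$ are $\chi_\xi(z)=(-1)^{\sum_i\xi_i(z_i)}$, where $\xi_1=0$ and $\xi_2,\dots,\xi_q$ are linear forms on $\Gamma$. They satisfy

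$$\chi_\xi(z(U,M))=(-1)^{\sum_e\xi_{M(e)}(U_e)}.\tag{5}$$

The same holds for $Z_B$, with $B^u$ in place of $\Gamma$. Finally, define

$$p(z)=|Z|\,\Pr_M(M\in\Omega',\ z(U,M)=z),$$
$$\sigma(z)=|Z|\,\mathbb E_M[\mathbf 1(M\in\Omega',\ z(U,M)=z)\,\sigma_M],$$
$$\Theta_{x,B}=\mathrm{Id}+\sum_{z\in\zeta(x)+Z_B}\sigma(z).$$

**Lemma 4** *With probability $1-o(1)$ over $U$, we have $\max_z|p(z)-1|=o(1)$.*

**Proof**

We have $p(z)=\sum_\xi\chi_\xi(z)\,\mathbb E_M[\mathbf 1(M\in\Omega')\chi_\xi(z(U,M))]$. The term $\xi=0$ is $1-o(1)$.

For $\xi\ne0$, partition $[q]$ according to the values $\xi_i$. This partition $\mathcal Q$ has at least two parts. By (5), the mean square over $U$ of the corresponding coefficient is at most the probability that two independent maps have the same $M^{\mathcal Q}$. By (i), this is at most $2^{-\gamma k}$.

The absolute values of these coefficients thus have expected sum at most $|Z|2^{-\gamma k/2}=o(1)$. Apply Markov's inequality. □

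The next lemma is the main step. It says that a vector with very little weight on the neighbours of $x$ has little weight on $x$ itself.

**Lemma 5** *With probability $1-o(1)$ over $U$, every $x\in\mathbb F^L$ and every line $B$ satisfy*

$$\sigma(\zeta(x))\ \preceq\ C\sum_{0\ne y\in B^L}\sigma(\zeta(x+y))+\tau\,\Theta_{x,B}.\tag{6}$$

**Proof**

There are $k^{O(1)}$ pairs $(x,B)$. It suffices to fix one and show that (6) fails with exponentially small probability.

Choose a complement of $B^u$ in $\Gamma$, and write $U=U'+U''$ accordingly, with $U'\in(B^u)^E$. Condition on $U''$. This fixes the set

$$\Omega_0=\{M\in\Omega':z(U,M)\in\zeta(x)+Z_B\}$$

and the matrix $\Theta_{x,B}$, while $U'$ remains uniform. For $M\in\Omega_0$ and each character $\chi_\xi$ of $Z_B$, put

$$\omega_M=\frac{|Z|}{|\Omega|}\,\Theta_{x,B}^{-1/2}\sigma_M\Theta_{x,B}^{-1/2},\qquad G_\xi=\sum_{M\in\Omega_0}\chi_\xi(z(U',M))\,\omega_M .$$

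Then $\sum_M\omega_M\preceq\mathrm{Id}$ and $\|G_\xi\|\le1$. Since $\Theta_{x,B}\succeq\mathrm{Id}$, (4) gives, for splitting $\mathcal Q$ and large $k$,

$$\Big\|\sum_{M\in\Omega_0:\,M^{\mathcal Q}=a}\omega_M\Big\|\le|Z|2^{-\gamma k/2}\le2^{-\gamma k/4}.\tag{7}$$

*Step 1: certain products of the $G_\xi$ are negligible.* Given a sequence $\xi^1,\dots,\xi^d$, let $\Lambda_j$ be the span of all the forms occurring in $\xi^1,\dots,\xi^j$, with $\Lambda_0=\{0\}$. Let $\mathcal Q_j$ partition $[q]$ according to the cosets $\xi^j_i+\Lambda_{j-1}$. Call the sequence *fresh* if every $\mathcal Q_j$ is splitting. Define

$$X_0=\mathrm{Id},\qquad X_j=G_{\xi^j}X_{j-1}^{\mathsf T}X_{j-1}.$$

These matrices have norm at most 1.

Fix a fresh sequence and an index $j$. Condition on the values $\lambda(U'_e)$ for all $\lambda\in\Lambda_{j-1}$ and $e\in E$. By (5), this fixes $Y=X_{j-1}^{\mathsf T}X_{j-1}$.

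Up to a fixed sign, the coefficient of $\omega_M$ in $G_{\xi^j}$ is now a character of the remaining randomness. Two maps give the same character exactly when they have the same $M^{\mathcal Q_j}$. Grouping by this value $a$, we obtain $G_{\xi^j}=\sum_a\epsilon_aH_a$. Here the $\epsilon_a$ are orthonormal random signs, and each $H_a$ is a fixed signed sum of matrices $\omega_M$.

Let $\bar H_a$ be the same sum without signs. Since $-\bar H_a\preceq H_a\preceq\bar H_a$, we can write $H_a=\bar H_a^{1/2}J_a\bar H_a^{1/2}$ with $\|J_a\|\le1$. By (7), the conditional mean of $\|X_j\|_F^2$ is

$$\sum_a\|H_aY\|_F^2\le\sum_a\|\bar H_a\|\operatorname{tr}(Y\bar H_aY)\le2^{-\gamma k/4}\|Y\|_F^2\le2^{-\gamma k/4}\|X_{j-1}\|_F^2 .$$

Hence $\mathbb E\|X_d\|_F^2\le s2^{-d\gamma k/4}\le2^{-k}$. The number of sequences is constant. So, except with probability $O(2^{-k/2})$,

$$\|X_d\|\le2^{-k/4}\le\theta\quad\text{for every fresh sequence.}\tag{8}$$

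*Step 2: (8) implies (6).* For $y\in B^L$, let $A_y$ be the sum of $\omega_M$ over the $M\in\Omega_0$ with $z(U,M)=\zeta(x+y)$. Let $\psi$ be a unit vector, and define $b\ge0$ by $b^2=\sum_{y\ne0}\psi^{\mathsf T}A_y\psi$. We must show

$$\psi^{\mathsf T}A_0\psi\le Cb^2+\tau.$$

If $2^Lb>\theta$, then $Cb^2>1$ and we are done. Assume therefore that $2^Lb\le\theta$. Since $0\preceq A_y\preceq\mathrm{Id}$, we have $\|A_y\psi\|\le b$ for $y\ne0$.

We construct a fresh sequence for which the numbers $a_j=\|X_jA_0\psi\|$ satisfy

$$a_{j-1}^2\le a_j+\theta.\tag{9}$$

Suppose $\xi^1,\dots,\xi^{j-1}$ have been chosen. Choose a nonzero $v\in B$ such that every form in $\Lambda_{j-1}$ vanishes on each of the $u$ vectors having $v$ in one slot and 0 elsewhere. This is possible because it imposes at most $dqu<t$ linear conditions.

For $J\subseteq[L]$, let $v_J\in B^L$ equal $v$ on $J$ and 0 elsewhere. Put $\delta_l=\zeta(v_{\{l\}})\in Z_B$. For $M\in\Omega_0$, the vector $z(U,M)-\zeta(x)$ differs from $z(U',M)$ by a fixed element of $Z_B$. Fourier inversion on $Z_B$ therefore gives

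$$\sum_{J\subseteq[L]}(-1)^{|J|}A_{v_J}=\sum_\xi\alpha_\xi G_\xi,\qquad|\alpha_\xi|=\frac1{|Z_B|}\prod_{l=1}^L(1-\chi_\xi(\delta_l)).\tag{10}$$

The $\delta_l$ are linearly independent, so $\sum_\xi|\alpha_\xi|=1$.

The components of $\delta_l$ vanish outside $I_l$, sum to zero, and are annihilated by $\Lambda_{j-1}$. If the forms $\xi_i$, $i\in I_l$, lie in one coset of $\Lambda_{j-1}$, it follows that $\chi_\xi(\delta_l)=1$ and $\alpha_\xi=0$. Thus every $\xi$ with $\alpha_\xi\ne0$ makes $\mathcal Q_j$ splitting.

Put $\psi'=X_{j-1}^{\mathsf T}X_{j-1}A_0\psi$, so that $\|\psi'\|\le1$. Solving (10) for $A_0$ gives

$$a_{j-1}^2=\psi^{\mathsf T}A_0\psi'\le\max_{\xi:\,\alpha_\xi\ne0}\|G_\xi\psi'\|+2^Lb .$$

Choose $\xi^j$ to attain the maximum. The maximum is then $a_j$, which proves (9).

By (8), $a_d\le\theta$. Backward induction with (9) gives $a_j\le2\theta^{2^{j-d}}$. Hence $\psi^{\mathsf T}A_0\psi\le a_0\le2\theta^{2^{-d}}=\tau$. □

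We can now derive the contradiction.

**Theorem 2** *Fix $q$, the sets $I_1,\dots,I_L$ and $\gamma>0$ as above. For all sufficiently large $k$, if $\Omega$ satisfies (i) and (ii), then every semidefinite formulation of $P(\Omega)$ has size at least $2^{-\gamma k}R$.*

**Proof**

Suppose not, and fix $U$ satisfying Lemmas 4 and 5. Put $\Theta=W^{-1}\sum_{x,B}\Theta_{x,B}$. Then $\sum_x\sigma(\zeta(x))\preceq\Theta$.

The sets $B^L\setminus\{0\}$ are disjoint for different lines. Averaging (6) over the $W$ lines gives

$$\sigma(\zeta(x))\preceq(C/W+\tau)\,\Theta\preceq2\tau\,\Theta .$$

Let $\eta\in(0,1)$ be a constant, to be chosen below. Apply Lemma 3 to $\rho_x=\Theta^{-1/2}\sigma(\zeta(x))\Theta^{-1/2}$ with $\mu=2\tau$. Since $s\le q^k$, some $\ell=O(k)$ makes the failure bound less than $1/2$. For this $\ell$ we have $\mu\ell^L=O(1/k)$, so the lemma applies for large $k$.

Since $|\mathbb F|\to\infty$, with probability $1-o(1)$ each $\phi_l$ uses each colour with frequency $1/|\Sigma_l|+o(1)$. We can therefore fix a colouring with these frequencies for which

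$$\sum_x\Delta(\phi(x))\,\sigma(\zeta(x))\succeq-\eta\,\Theta.\tag{11}$$

The function $f$ of Lemma 2 is pairwise, and any two sets $I_l$ intersect. Hence $f=\sum_{i\in[q]}f_i$, where $f_i$ depends only on the variables $l$ with $i\in I_l$. By (Z1) we may define $c_i:\Gamma\to\mathbb R$ on the range of $\zeta_i$ by $c_i(\zeta_i(x))=f_i(\phi(x))$. Off that range, let $c_i=q\max_j\|f_j\|_\infty$.

Put $c(z)=\sum_ic_i(z_i)$. Then $c(\zeta(x))=f(\phi(x))$. By (Z2), $0\le c\le\bar c$ on $Z$, where $\bar c=q^2\max_j\|f_j\|_\infty$.

Since $z_i(U,M)$ depends only on $S_i$, the function $M\mapsto c(z(U,M))$ is linear in the incidence vector of $M$. It is nonnegative, so it equals $\operatorname{tr}(\Pi\sigma_M)$ for some $\Pi\succeq0$. It follows that

$$\operatorname{tr}\Pi\le\bar c,\qquad\operatorname{tr}(\Pi\sigma(z))=p(z)c(z),\qquad\operatorname{tr}(\Pi\Theta)\le\kappa|\mathbb F|^L,$$

where $\kappa=\bar c\,(1+2|Z_B|)$ does not depend on $k$ or $\eta$. Taking the trace of (11) against $\Pi$ gives

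$$|\mathbb F|^{-L}\sum_x\Delta(\phi(x))\,f(\phi(x))\,p(\zeta(x))\ge-\eta\kappa .$$

The left side is $\mathbb E[\Delta f]+o(1)$, and $\mathbb E[\Delta f]<0$. Choosing $\eta<|\mathbb E[\Delta f]|/\kappa$ gives a contradiction for large $k$. □

## 5 The Convex Hull

We return to network design. Faces and affine images inherit formulations of the same size, so it suffices to obtain suitable polytopes $P(\Omega)$ from faces of $P$.

Let $T$ consist of $2K$ distinct terminals $O_k,D_k$. Let $\mathcal T$ be a rooted tree with $g$ leaves. A *layered graph* over $\mathcal T$ is a connected graph with a class $V_i$ of nodes for each vertex $i$ of $\mathcal T$. Its arcs join only classes that are adjacent in $\mathcal T$. The root class is a single node $o$. Each node $v$ of a leaf class carries a set $T(v)$ of $2K/g$ terminals.

A *selection* is a choice of nodes $v_i\in V_i$, adjacent along every edge of $\mathcal T$, such that the sets $T(v_i)$ at the leaves partition $T$. We assume that a selection exists.

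**Lemma 6** *Adding $O(K)$ arcs per node of the leaf classes gives an instance of UMC with $K+g$ commodities, in which a face of $P$ maps affinely onto the convex hull of the node incidence vectors of selections.*

**Proof**

Add the terminals $T$ as new nodes. For each leaf $i$, add a node $x_i$ and a commodity $(o,x_i)$. For each $v\in V_i$, add a node $v'$ adjacent to $v$ and to $x_i$. Join the origins in $T(v)$ to $v$, and the destinations in $T(v)$ to $v'$. Regard the nodes $v'$ as a new class below $V_i$, and extend $\mathcal T$ accordingly.

At least one arc is open at each node of $T$ and at each $x_i$. Pass to the face on which these inequalities are equations. In a 0-1 point of this face, none of those nodes is interior to a path. The commodities $(o,x_i)$ then require an open arc between every two adjacent classes. These inequalities are therefore valid on the face, and we make them equations too. Every arc now occurs in an equation, so the resulting face is a polytope.

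Consider one of its vertices. Exactly one open arc lies over each edge of the extended tree. The path from $o$ to $x_i$ must therefore follow that tree. Hence the open arcs between classes form a copy of the tree, with one node $v_i$ in each class.

Any other node of a class has open arcs only to origins, or only to destinations. A terminal attached to it would be cut off from its partner. So the sets $T(v_i)$ cover $T$, and by their sizes they partition it.

Conversely, every selection gives such a vertex. The indicator that a node $v\ne o$ is selected is the sum of $y_e$ over the arcs from $v$ to its parent class. □

**Lemma 7** *Fix an integer $p\ge1$ and put $\ell=2K/(p3^p)$. For infinitely many $K$ there is an instance with $K+O(1)$ commodities and at most $2^{8\ell}$ arcs, all of whose semidefinite formulations have size at least $4^K2^{p\ell-o(K)}$.*

**Proof**

Choose $d\ge1$ with $h(3^{-d})\le1/(p3^p)$, and let $K$ be a multiple of $p3^{p+d}$. Identify $[q]$ with the vertices of the complete ternary tree of depth $d$. Let $E$ consist of $T$ and a separate set $E_e$ of $\ell$ elements for each tree edge $e$. Let $\Omega$ consist of the maps that divide $T$ equally among the leaves, and each $E_e$ equally between the two ends of $e$.

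Let $V_i$ be the set of possible blocks $S_i$. Along a tree edge $e$, join two blocks if they contain complementary halves of $E_e$. A leaf block carries the terminals it contains. Add a node $o$ adjacent to the whole top class. The selections of this layered graph are exactly the members of $\Omega$.

A leaf block has at most $2^\ell$ possible terminal sets, and two adjacent tree vertices meet at most seven edges. So Lemma 6 gives a graph with $O(2^{7\ell})$ arcs, which is at most $2^{8\ell}$ for large $K$.

Let the sets $I_l$ be all subsets of $[q]$ containing more than half of the leaves. Consider a partition $\mathcal Q$ of $[q]$. Let $j$ be the number of tree edges between different parts, and let $H$ be the entropy of the distribution of leaves among the parts. By Stirling's formula, $M^{\mathcal Q}$ is uniform on

$$2^{2KH+j\ell-o(K)}$$

values. If $\mathcal Q$ has at least two parts, then $j\ge1$. Since $|E|=\Theta(K)$, condition (i) holds for every sufficiently small $\gamma$.

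Now let $\mathcal Q$ be splitting. The number of leaves is odd, so every part has fewer than half of them, and $H\ge1$. We claim that $2KH+j\ell\ge2K+p\ell$. This is clear if $j\ge p$, so assume $j<p$.

The fraction $\alpha$ of leaves in a given part is an integer plus one term $\pm3^{-a}$ for each edge with exactly one end in that part. Here $a$ is the depth of the lower end. Start from that integer minus $1/2$, and add the terms in order of nondecreasing $a$.

After a term $\pm3^{-a}$ is added, the total is an odd multiple of $3^{-a}/2$. So the previous total was at most three times as large in absolute value. The initial absolute value is at least $1/2$, and hence $|\alpha-1/2|\ge3^{-p}/2$.

Thus every part has $\alpha\le(1-3^{-p})/2$, which gives $H\ge1+3^{-p}$. Since $2K3^{-p}=p\ell$, the claim follows. Apply Theorem 2 with $R=4^K2^{p\ell-o(K)}$ and arbitrarily small $\gamma$. □

**Lemma 8** *For infinitely many $K$ there is an instance with $K+3$ commodities, all of whose semidefinite formulations have size at least $9^{K-o(K)}m$.*

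**Proof**

Let $K$ be a multiple of 3. Take $q=3$ and $E=T\cup E_0$ with $|E_0|=4K$. Let $\Omega$ consist of the maps that divide both $T$ and $E_0$ equally among the three blocks.

Below the root $o$, place one node for each ordered division of $E_0$ into equal thirds, and join it to $o$. Below this class place three hub classes, each with a node for every subset of $E_0$ of size $4K/3$. Join each division to its $i$th third in the $i$th hub class. Below each hub class place a leaf class with a node for every possible block, joined to the hub given by its intersection with $E_0$.

The selections are the members of $\Omega$. Lemma 6 gives

$$m=O(3^{4K}+K2^{6K})=O(3^{4K}).$$

Let $I_1,I_2,I_3$ be the two-element subsets of $[3]$. Condition (i) holds for small $\gamma$, and only the partition into singletons is splitting. Theorem 2 applies with $R=|\Omega|=3^{6K-o(K)}$ and arbitrarily small $\gamma$. □

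For $\beta>0$ and $c\ge1$, call $(\beta,c)$ *attainable* if every instance of UMC has a semidefinite formulation of size $O(\beta^Km^c)$. The implied constant may depend only on $\beta$ and $c$.

**Theorem 3**

*(a) The pair $(\beta,c)$ is attainable for some $c$ if and only if $\beta>4$.*

*(b) Let $0<\varepsilon\le1/2$. If $(4+\varepsilon,c)$ is attainable, then $c\ge(\log_3(1/\varepsilon)-1)/16$. It is attainable for some $c=O(\log(1/\varepsilon))$.*

*(c) The pair $(\beta,1)$ is attainable if and only if $\beta\ge9$.*

*Linear formulations achieve all three upper bounds.*

**Proof**

The upper bounds are Theorem 1. Suppose $(\beta,c)$ is attainable, and apply Lemma 7 with $p=\lceil16c\rceil$. Taking logarithms,

$$2K+p\ell\le K\log\beta+8c\ell+o(K).$$

Since $(p-8c)\ell\ge p\ell/2=3^{-p}K$, we obtain $\log(\beta/4)\ge3^{-p}$. This proves (a).

If $\beta=4+\varepsilon$, then $\log(\beta/4)\le\varepsilon$. Hence $16c+1\ge p\ge\log_3(1/\varepsilon)$, which proves (b). Lemma 8 proves (c). □

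**Remark 1** The threshold 4 does not require graphs of size comparable to $4^K$. Taking $p$ large in Lemma 7 gives, for every $\delta>0$, infinitely many instances with $K$ commodities and at most $2^{\delta K}$ arcs that need size at least $4^K$.

## 6 Steiner Trees and Capacities

When all $K$ commodities have a common origin, UMC is the Steiner tree problem.

**Corollary 2** *For instances with a common origin, $(\beta,c)$ is attainable for some $c$ if and only if $\beta>2$. For $\beta=2+\varepsilon$, the best exponent is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. The pair $(\beta,1)$ is attainable if and only if $\beta\ge3$.*

**Proof**

Here $|T|\le K+1$. In Lemma 1 we can omit (3) and maximise $\pi(T)$. The counts in Theorem 1 then give the upper bounds.

For the lower bounds, replace the $K$ pairs in Lemma 6 by the $2K$ commodities $(o,a)$, $a\in T$. That proof still applies, since a terminal attached to an unselected node is cut off from $o$. Lemmas 7 and 8 now have $2K+O(1)$ commodities. So the proof of Theorem 3 applies with $\beta^2$ in place of $\beta$. □

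**Remark 2** The lower bounds also hold for the one facility problem, in which capacity is bought in integer batches. With unit demands and batch size at least $K$, the convex hull of its feasible capacity vectors is $P$. We make no claim that they are tight for that problem.

## 7 Conclusions

For every fixed number of commodities, the uncapacitated problem has an exact formulation whose size is linear in the number of arcs. We have shown that the best worst case constant is $9^{K-o(K)}$, even for semidefinite formulations. Allowing a higher power of $m$ lowers the base towards 4 but never to 4. Linear programs obtained from subset recursions reach both thresholds, so semidefinite constraints improve neither.

Our bounds concern exact formulations on graphs with exponentially many arcs, and they are not lower bounds for general algorithms. Theorem 2 keeps the number of blocks fixed. A version with blocks of bounded size would be a natural route to the same semidefinite threshold on graphs of size polynomial in $K$.
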